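# The Quantum Characteristic Time of Policy Identification in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries to a quantum generative model are needed to identify an optimal or $\varepsilon$-optimal policy of a given discounted Markov Decision Process (MDP) with error probability $\delta$. For every MDP, we determine the optimal coefficient of $\log(1/\delta)$, up to logarithmic factors that do not depend on $\delta$. It is $1/\rho$, where $\rho$ is the largest Hellinger perturbation, applied to all state-action pairs at once, under which some policy remains a correct answer. We prove a lower bound for every MDP and every oracle representing it, and we give a single algorithm that matches it everywhere. The quantity $1/\rho$ has an upper bound that does not involve the numbers $S$ and $A$ of states and actions. In particular, there are MDPs whose coefficient is $\Omega(SA)$ classically and $O(\log^4(SA))$ quantumly. The algorithm keeps the allocation of its queries in superposition, with amplitudes obtained from the Ohsawa–Takegoshi extension theorem.

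## 1 INTRODUCTION

Many Reinforcement Learning (RL) algorithms are trained on a simulator. When the simulator can be run on a quantum computer, it can be queried in superposition, and fewer queries suffice to find a good policy. This setting is known as the *quantum generative model* (Wang et al., 2021a). So far it has been analyzed in the worst case over MDPs of a given size. Such an analysis says little about the particular MDP being learnt. It also treats confidence as a multiplicative overhead: every estimate is repeated until it is reliable.

The classical theory is more precise. The cost of identifying the best policy of an MDP $\phi$ is governed by a *characteristic time* $T^*(\phi)$, the coefficient of $\log(1/\delta)$ in the lower bound (Garivier and Kaufmann, 2016; Al Marjani and Proutiere, 2021). It is the value of a game in which the learner divides its samples among state-action pairs and an adversary then chooses a confusing MDP. Every pair that could overturn the answer needs its own share of the samples, so $T^*(\phi)$ is typically at least of order $SA$.

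We ask for the quantum counterpart of $T^*(\phi)$. Grover search and amplitude estimation suggest $\sqrt{T^*(\phi)}$. The true answer can be much smaller, because a quantum learner does not have to commit to one division of its budget. Our contributions are the following.

1. We define the *stability radius* $\rho$ of an MDP. We show that on every MDP, every correct quantum algorithm makes $\widetilde\Omega(\log(1/\delta)/\rho)$ queries in expectation when $\delta$ is small (Theorem 1).

2. We give an algorithm, SAS (Superposed Allocation and Stop), that makes $\widetilde O\big((\log(1/\delta)+S^2A)/\rho\big)$ queries in expectation without knowing $\rho$ (Theorem 3). The hidden factors do not depend on $\delta$. Its main component estimates $M$ distributions on $B$ points, all to Hellinger accuracy $\eta$, with $\widetilde O\big((MB+\log(1/\delta))/\eta\big)$ queries (Theorem 2).

3. We show that $1/\rho\le 13H^{3/2}/\max(\varepsilon,\Delta_{\min})$, where $H$ is the effective horizon and $\Delta_{\min}$ is the smallest action gap. The price of confidence is therefore only polylogarithmic in $S$ and $A$.

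All our results concern query complexity. We do not bound the computation done between queries, and we do not claim that the additive term $S^2A/\rho$ is optimal.

## 2 RELATED WORK

Wang et al. (2021a) find an $\varepsilon$-optimal policy with $\widetilde O(S\sqrt A H^3/\varepsilon)$ quantum queries, or with $\widetilde O(SAH^{3/2}/\varepsilon)$ queries when $\varepsilon=O(H^{-1/2})$. Both bounds are multiplied by a factor at least logarithmic in $1/\delta$. They also prove the worst-case lower bound $\Omega(S\sqrt AH^{3/2}/\varepsilon)$ at constant confidence. Luo et al. (2025), Ambainis et al. (2025) and Doriguello (2026) extend and improve the worst-case upper bounds. For bandits, Wang et al. (2021b) obtain the gap-dependent complexity $\widetilde\Theta\big((\sum_a\Delta_a^{-2})^{1/2}\big)$ at constant confidence. We know of no problem-specific quantum characterization for MDPs. Classical problem-specific results include those of Zanette et al. (2019), Al Marjani and Proutiere (2021), and Kone and Jamieson (2026).

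Quantum error reduction is known to beat repetition in some settings. Buhrman et al. (1999) show this for search, and Buhrman et al. (2007) recover $M$ noisy bits at constant confidence with $O(M)$ queries. Sherstov (2013) obtains an additive dependence on $\log(1/\delta)$ for the degree of robust polynomials.

Our estimator follows the multidimensional phase estimation scheme of Jordan (2005), which van Apeldoorn (2021) applied to distributions and Cornelissen et al. (2022) applied to means. In those applications the confidence enters multiplicatively. Superposed allocations of resources have been studied in quantum metrology (Górecki and Demkowicz-Dobrzański, 2022). Belovs (2019) shows that Hellinger distance governs the quantum cost of distinguishing two distributions. Our lower bound is a polynomial-method argument, close to that of Mande and de Wolf (2023) for phase estimation. Building Fourier-localized functions from plurisubharmonic weights is a known method in harmonic analysis; see Cohen (2025).

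## 3 PRELIMINARIES AND NOTATION

### 3.1 Discounted MDPs

There are $S$ states and $A\ge2$ actions. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. An MDP $\phi$ assigns to each pair $(s,a)$ an arbitrary distribution $p^\phi_{sa}$ of the outcome $(R,s')$, where $R\in\{0,1\}$ is the reward and $s'$ is the next state. Rewards in $[0,1]$ reduce to this case by randomized rounding.

Policies are stationary and deterministic. We write $V^\pi_\phi,Q^\pi_\phi$ for the value functions of a policy and $V^\star_\phi,Q^\star_\phi$ for the optimal ones. Fix $\varepsilon\in[0,H/2]$. A policy $\pi$ is *$\varepsilon$-optimal* in $\phi$ if $\|V^\star_\phi-V^\pi_\phi\|_\infty\le\varepsilon$. The case $\varepsilon=0$ is best policy identification.

If $\phi$ has a unique optimal policy $\pi^\star$, let $\Delta_{\min}=\min_{s,\,a\ne\pi^\star(s)}\big(V_\phi^\star(s)-Q_\phi^\star(s,a)\big)$. Otherwise let $\Delta_{\min}=0$.

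### 3.2 Quantum policy identification

**Oracle.** An oracle for distributions $p_1,\dots,p_M$ on $B$ points is a finite-dimensional unitary $O=\sum_i|i\rangle\langle i|\otimes O_i$ such that
$$O_i|0\rangle=\sum_{j=1}^B\sqrt{p_i(j)}\,|j\rangle|g_{ij}\rangle .$$
As in Wang et al. (2021a), the unit vectors $|g_{ij}\rangle$ are arbitrary and unknown. For an MDP, $M=SA$ and $B=2S$. A *query* is a controlled application of $O$ or $O^\dagger$.

**Algorithms.** Between queries, an algorithm may apply any operation or measurement that does not depend on the oracle. Based on its measurement outcomes, it decides when to stop and which policy to return. We denote by $\tau$ the total number of queries it makes.

**Correctness.** An algorithm is *$(\varepsilon,\delta)$-correct* if, for every MDP and every oracle for it, the probability of stopping with a policy that is not $\varepsilon$-optimal is at most $\delta$.

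### 3.3 Additional notation

The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$. It satisfies $h(p,q)^2\le\|p-q\|_1\le2h(p,q)$. For two MDPs, we set
$$h(\phi,\psi)=\max_{s,a}h(p^\phi_{sa},p^\psi_{sa}).$$
We write $\ell=\log(2MB)$, which is $O(\log(SA))$ for an MDP. The imaginary unit is $\mathrm i$, and $\langle f,z\rangle=\sum_jf_jz_j$. The constant $C$ and the constants in $O(\cdot)$ are universal.

## 4 PROBLEM-SPECIFIC QUERY COMPLEXITY LOWER BOUND

**Definition 1.** Let $\mathrm{Alt}(\pi)$ be the set of MDPs in which $\pi$ is not $\varepsilon$-optimal. The *stability radius* of $\phi$ is
$$\rho=\rho(\phi)=\max_\pi\ \inf_{\psi\in\mathrm{Alt}(\pi)}h(\phi,\psi).$$

Each set $\mathrm{Alt}(\pi)$ is nonempty, so $\rho\le\sqrt2$. Unlike $T^*(\phi)$, this definition involves no allocation of samples. Proofs not given in the main text are in the appendices.

**Theorem 1.** *Let $\phi$ be an MDP with $\rho>0$, and let $D\le A^S$ be its number of $\varepsilon$-optimal policies. For every $(\varepsilon,\delta)$-correct algorithm and every oracle for $\phi$,*
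$$\mathbb E[\tau]\ \ge\ \frac1{33\rho}\left(\frac{\log(1/\delta)}{\log(820H^{3/2}/\rho)}-2\log(8D)\right).$$

A comparison with one alternative cannot give this bound, since two fixed unitaries can be distinguished without error by finitely many queries. The proof instead rotates the oracle continuously through an interval of alternatives. Along the rotation, the probability of a given output is a band-limited function. It is at most $\delta$ on that interval and large at $\phi$, which forces its bandwidth to be large.

### 4.1 Upper bound of $1/\rho$

**Lemma 1.** *For all MDPs $\phi,\psi$ and every policy $\pi$, $\ \|V_\phi^\pi-V^\pi_\psi\|_\infty\le6H^{3/2}h(\phi,\psi)$.*

The proof combines a Hellinger–variance inequality with the total variance argument of Azar et al. (2013). Al Marjani and Proutiere (2021) use this combination to bound $T^*(\phi)$.

**Proposition 1.** *Every MDP satisfies $\rho\ge\max(\varepsilon,\Delta_{\min})/(13H^{3/2})$. Conversely, if $H\ge2$ and $0<\varepsilon\le H/9$, some two-state MDP satisfies $\rho\le13\varepsilon/H^{3/2}$.*

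In particular, $\rho>0$ whenever $\varepsilon>0$ or the optimal policy is unique.

## 5 ALGORITHM

SAS estimates the MDP at increasing accuracy. It stops once a single policy is a correct answer throughout its confidence region.

> **Algorithm 1: SAS.** For $n=1,2,\dots$:
>
> 1. Compute $\widehat\phi_n=\mathrm{Estimate}(n,\delta8^{-n})$ with fresh queries.
> 2. If some policy is $\varepsilon$-optimal in every MDP $\psi$ with $h(\psi,\widehat\phi_n)\le2^{-n}$, return it.

### 5.1 Sampling rule

**Theorem 2.** *For $n\ge1$ and $\delta\in(0,1)$, there is a procedure $\mathrm{Estimate}(n,\delta)$ with the following guarantee. Given any oracle for distributions $p_1,\dots,p_M$ on $B$ points, it makes at most*
$$C\,\ell^4\,n\,2^n\big(MB\ell+\log(n/\delta)\big)$$
*queries. It returns distributions $q_1,\dots,q_M$ such that $\max_ih(p_i,q_i)\le2^{-n}$ with probability at least $1-\delta$.*

The procedure repeats a refinement step that improves accuracy $2\eta$ to accuracy $\eta$, where $\eta=2^{-l}$ and $l\ge0$ is an integer. This step has three ingredients.

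**Linear coordinates.** Given a current estimate $q$, set $w_j=q(j)/\eta^2+1/B$ and $m_j=\max(1,\sqrt{w_j})$. For $f\in\mathbb R^B$, $z\in\mathbb C^B$ and a distribution $p$, define
$$\|f\|=\max\Big\{\|f\|_\infty,\Big(\sum_jw_jf_j^2\Big)^{1/2}\Big\},\qquad \|z\|_*=\max_{f\in\mathbb R^B,\ \|f\|\le1}|\langle f,z\rangle|,\qquad d(p)=\frac{p-q}{8\eta^2}.$$
The $j$-th basis vector has norm $m_j$, and $\|f\|\ge m_j|f_j|$. Hence
$$\max_j|z_j|/m_j\ \le\ \|z\|_*\ \le\ \sum_j|z_j|/m_j. \tag{1}$$

**Lemma 2.** *If $h(p,q)\le2\eta$ and $h(p',q)\le2\eta$, then $\|d(p)\|_*\le1$ and $h(p,p')^2\le56\eta^2\|d(p)-d(p')\|_*$.*

**The probe.** Let $c_0=1/120$ and $\mathcal L=\prod_j m_j^{-1}\mathbb Z$. Let $\mathbb T=\prod_j[-\pi m_j,\pi m_j)$, viewed as a torus with its uniform probability measure. The *Fourier measurement* of a state $\sum_{f\in\mathcal L}\alpha_f|f\rangle$ returns $x\in\mathbb T$ with density $|\sum_f\alpha_fe^{\mathrm i\langle f,x\rangle}|^2$.

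**Lemma 3.** *There is $b\in(0,c_0)$, depending only on $M$ and $B$, with $1/b=O(\ell^4)$, such that the following holds. For every $q$, $\eta$ and $\theta\ge\theta_0:=2B\log(48B/b)$, there is a unit vector $(\alpha_f)_{f\in\mathcal L}$ satisfying*
$$\sum_f|\alpha_f|^2e^{b\|f\|/2}\le e^{9\theta}, \tag{2}$$
$$\Big|\sum_f\alpha_fe^{\mathrm i\langle f,x\rangle}\Big|^2\le e^{-M\theta}\quad\text{for all }x\in\mathbb T\text{ with }\|x\|_*\ge c_0. \tag{3}$$

This lemma is the main step. The quantity $\|f\|/\eta$ will be, up to a logarithm, the number of queries devoted to one distribution. By (2), it typically scales with $\theta$. By (3), the error exponent is nevertheless $M\theta$, as though that distribution had received the budget of all $M$.

For intuition, consider the scalar function $\exp(-\theta\cosh(\kappa x))$ with $\kappa\approx\log M$. It is bounded on a complex strip of width about $1/\kappa$, so its Fourier transform has exponential tails. Yet at $x=1$ it is already $e^{-\Omega(M\theta)}$. Lemma 3 provides a function with these two properties for the norm $\|\cdot\|_*$.

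**The phase.** From now on, each distribution $i$ has its own norms, lattice, torus and map $d_i$, defined from its estimate $q_i$.

**Lemma 4.** *Let $W>0$ and $\xi\in(0,1/2)$. There is a circuit making $O\big((l+1)(W+\log(1/\xi))/\eta\big)$ queries with the following property. If $h(p_i,q_i)\le2\eta$ for all $i$, then for every lattice tuple $\mathbf f=(f_1,\dots,f_M)$ with $\sum_i\|f_i\|\le W$, it maps $|\mathbf f\rangle|0\rangle$ to $|\mathbf f\rangle|\chi_{\mathbf f}\rangle$, where*
$$\big\||\chi_{\mathbf f}\rangle-e^{-\mathrm i\sum_i\langle f_i,d_i(p_i)\rangle}|0\rangle\big\|_2\le2(l+1)\xi .$$

The refinement step combines the three lemmas.

> **Refine$(q_1,\dots,q_M;\eta,\theta)$.** Let $W=20M\theta/b$.
>
> 1. Prepare the tensor product of the $M$ probes of Lemma 3, restricted to the finite set $\{\sum_i\|f_i\|\le W\}$ and normalized.
> 2. Apply Lemma 4 with $\xi=e^{-M\theta}$.
> 3. Apply the Fourier measurement to each factor, obtaining $x_1,\dots,x_M$.
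> 4. For each $i$, return a distribution $q_i'$ with $h(q_i',q_i)\le2\eta$ and $\|d_i(q_i')-x_i\|_*\le c_0$. If there is none, return $q_i$.

$\mathrm{Estimate}(n,\delta)$ starts from uniform distributions and calls Refine with $\eta=1,\frac12,\dots,2^{-n}$, always using
$$\theta=\theta_0+\frac2M\log\frac{(n+1)(M+2n+4)}\delta. \tag{4}$$

### 5.2 Stopping rule

Like the KL-ball rule of Al Marjani and Proutiere (2021), the stopping rule of SAS uses one confidence ball for each state-action pair. Here all the balls have the same radius. Theorem 1 shows that unequal radii could improve the leading term by logarithmic factors at most.

**Proposition 2.** *SAS is $(\varepsilon,\delta)$-correct.*

*Proof.* A wrong answer in round $n$ requires $h(\phi,\widehat\phi_n)>2^{-n}$. By Theorem 2, the probability that this happens in some round is at most $\sum_n\delta8^{-n}\le\delta$. ∎

## 6 QUERY COMPLEXITY ANALYSIS

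Once $2^{1-n}<\rho$, any accurate estimate makes SAS stop. Summing the costs of the rounds gives our main upper bound.

**Theorem 3.** *For every MDP with $\rho>0$, every oracle for it and every $\delta\in(0,1)$, SAS satisfies*
$$\mathbb E[\tau]\le C\,\ell^4\,\frac{\log(4/\rho)}\rho\Big(\log\frac1\delta+S^2A\,\ell+\log\frac4\rho\Big).$$

Fix an oracle for $\phi$. Define the *quantum characteristic time* $T^{\rm q}(\phi)$ as the infimum of $\liminf_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)$ over all families of $(\varepsilon,\delta)$-correct algorithms. The families may be tailored to $\phi$ and to its oracle. Theorems 1 and 3 give the following characterization.

**Corollary 1.** *For every MDP with $\rho>0$ and every oracle for it,*
$$\frac1{33\rho\,\log(820H^{3/2}/\rho)}\ \le\ T^{\rm q}(\phi)\ \le\ \frac{C\ell^4\log(4/\rho)}{\rho}.$$
*SAS attains the upper bound for all these MDPs and oracles simultaneously.*

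Proposition 1 turns Theorem 3 into an explicit bound.

**Corollary 2.** *Let $\Delta=\max(\varepsilon,\Delta_{\min})>0$. Up to factors polylogarithmic in $S$, $A$, $H$ and $1/\Delta$, SAS makes at most $H^{3/2}\big(\log(1/\delta)+S^2A\big)/\Delta$ queries in expectation.*

**Comparison with classical sampling.** Take $\varepsilon=0$ and $\gamma=1/2$. Let next states be uniform and independent of rewards. In each state, give one action mean reward $1/2$ and the others mean reward $1/4$. Then $\Delta_{\min}=1/4$, so $T^{\rm q}(\phi)=O(\log^4(SA))$.

Raising any one suboptimal mean reward to $3/4$ changes the optimal policy. Let $\mathrm{kl}$ denote the binary relative entropy. By the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), a correct classical algorithm with $\delta<1/2$ samples each suboptimal pair at least $\mathrm{kl}(\delta,1-\delta)/\mathrm{kl}(1/4,3/4)$ times in expectation. Its coefficient of $\log(1/\delta)$ is therefore at least $S(A-1)$. This exponential gap is between the two coefficients. The total quantum cost also includes the additive term of Theorem 3.

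## 7 CONCLUSION

We have determined the quantum characteristic time of every discounted MDP up to logarithmic factors, for both exact and approximate policy identification. At this level of precision, the classical problem of allocating samples disappears, and only the distance to the nearest alternative remains.

Three questions are left open. The first is the optimal term independent of $\delta$, which dominates our bound when $\log(1/\delta)<S^2A$. The second is which logarithmic factors are necessary. The third is computational efficiency: our probe comes from an existence theorem, and we have no efficient circuit for it or efficient test for the stopping condition.

## Appendix A. Bounds on the stability radius

### A.1 Proof of Lemma 1

Let $\eta=h(\phi,\psi)$ and $x=\eta H^{3/2}$. Values lie in $[0,H]$, so we may assume $x\le H/6$. Let $V=V^\pi_\phi$. Let $P$ and $r$ be the transition matrix and mean rewards of $\pi$ in $\psi$, and let $G=(I-\gamma P)^{-1}$. The matrix $G$ is nonnegative and its rows sum to $H$.

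Consider $g(R,s')=R+\gamma V(s')\in[0,H]$. For a state $s$, write $p=p^\phi_{s\pi(s)}$ and $p'=p^\psi_{s\pi(s)}$, and set $e(s)=\mathbb E_{p'}g-\mathbb E_pg$. Then
$$V-\gamma PV=r-e,\qquad V^\pi_\psi-V=Ge .$$
It suffices to bound $E=\|G|e|\|_\infty$.

We have $p'-p=2\sqrt{p'}(\sqrt{p'}-\sqrt p)-(\sqrt{p'}-\sqrt p)^2$. Centering $g$ at $\mathbb E_{p'}g$ and applying Cauchy–Schwarz gives
$$|e(s)|\le2\eta\sqrt{\mathrm{Var}_{p'}g}+\eta^2H\le\eta+2\eta\gamma\sigma(s)+\eta^2H,$$
where $\sigma^2=PV^2-(PV)^2$ and products of vectors are entrywise. Moreover,
$$\gamma^2\sigma^2=\gamma^2PV^2-\big(V-(r-e)\big)^2\le\gamma PV^2-V^2+2V(r-e).$$
Since $G(\gamma PV^2-V^2)=-V^2\le0$, we get $G(\gamma^2\sigma^2)\le2H(H+E)$. Jensen's inequality then gives $G(\gamma\sigma)\le\sqrt{2H^2(H+E)}$. Therefore
$$E\le x+2\sqrt2\,x\sqrt{1+E/H}+x^2/H\le\Big(1+2\sqrt2+\tfrac16\Big)x+\tfrac{\sqrt2}6E ,$$
which implies $E\le6x$. ∎

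### A.2 Proof of Proposition 1

Let $\pi^\star$ be optimal in $\phi$, and let $h(\phi,\psi)\le\eta$. By Lemma 1, $\pi^\star$ is $12H^{3/2}\eta$-optimal in $\psi$. Hence $\rho\ge\varepsilon/(12H^{3/2})$.

Passing from $\phi$ to $\psi$ changes $Q^{\pi^\star}(s,a)-V^{\pi^\star}(s)$ by at most $\eta H+12H^{3/2}\eta\le13H^{3/2}\eta$. If this is at most $\Delta_{\min}$, no action improves on $\pi^\star$ in $\psi$, so $\pi^\star$ is optimal there. Hence $\rho\ge\Delta_{\min}/(13H^{3/2})$.

For the converse, take an absorbing state with reward $0$. In the other state, every action gives reward $1$ and moves to the absorbing state with probability $1/H$. Given a policy, choose an action that it does not use in this state, and lower that action's exit probability to $(1-x)/H$, where $x=9\varepsilon/H$. The value of always playing this action rises by
$$\frac H{1+\gamma(1-x)}-\frac H{1+\gamma}\ge\frac{Hx}8>\varepsilon .$$
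The squared Hellinger distance is at most $(x/H)^2(H+2)\le2x^2/H$. Thus $\rho\le13\varepsilon/H^{3/2}$. ∎

## Appendix B. Proof of Theorem 1

We may assume $\mathbb E[\tau]<\infty$ and $8D\delta\le1$, since otherwise the claim is trivial. Let $T=\lfloor2\mathbb E[\tau]\rfloor$. By Markov's inequality and correctness, some policy $\pi$ is returned within $T$ queries with probability at least $(1/2-\delta)/D\ge1/(4D)$.

**Step 1: an alternative with a margin.** Choose $\psi_0\in\mathrm{Alt}(\pi)$ with $h(\phi,\psi_0)\le3\rho/2$. Let $\pi'$ be optimal in $\psi_0$, and write $V=V^{\pi'}_{\psi_0}$ and $U=V^\pi_{\psi_0}$. Let $s$ maximize $V-U$, with maximum $L>\varepsilon$. Then $\pi'(s)\ne\pi(s)$, since otherwise $L\le\gamma L$.

Set $\lambda=\rho^2/2\le1$. Define $\psi$ by modifying two pairs of $\psi_0$:

- at $(s,\pi'(s))$, replace the outcome by $(1,s)$ with probability $\lambda$;
- at $(s,\pi(s))$, replace the outcome by $(0,s)$ with probability $\lambda$.

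Then $h(\psi_0,\psi)\le\sqrt{2\lambda}=\rho$, so $h(\phi,\psi)\le5\rho/2$.

The Bellman operator of $\pi'$ in $\psi$ raises $V(s)$ by $\lambda(1-V(s)/H)\ge0$ and fixes the other coordinates of $V$. The Bellman operator of $\pi$ in $\psi$ lowers $U(s)$ by $\lambda U(s)/H\ge0$ and fixes the other coordinates of $U$. By monotonicity,
$$V^{\pi'}_\psi(s)-V^\pi_\psi(s)\ge L+\lambda(1-L/H)\ge\varepsilon+\lambda(1-\varepsilon/H)\ge\varepsilon+\rho^2/4. \tag{5}$$

**Step 2: a path of oracles.** For each pair $i$, consider the vectors $O_i|0\rangle$ and $\sum_j\sqrt{p^\psi_i(j)}|j\rangle|g_{ij}\rangle$. The angle between them is $2\arcsin\big(h(p_i^\phi,p_i^\psi)/2\big)\le3\rho$. Let $K_i$ be the anti-Hermitian generator of the planar rotation that takes the first vector to the second. Its operator norm is at most $3\rho$.

For real $t$, the unitaries $e^{tK_i}O_i$ form an oracle for some MDP $\phi_t$, because the signs of the amplitudes can be absorbed into the vectors $|g_{ij}\rangle$. At $t=0$ this is the given oracle, and $h(\phi_t,\psi)\le3\rho|t-1|$.

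Let $\omega=\rho/(150H^{3/2})$. For $t\in[1-\omega,1]$, Lemma 1 shows that the left side of (5) changes by at most $36H^{3/2}\rho\omega<\rho^2/4$ when $\psi$ is replaced by $\phi_t$. Hence $\phi_t\in\mathrm{Alt}(\pi)$ on this interval.

**Step 3: interpolation.** Let $F(t)$ be the probability that the algorithm returns $\pi$ within $T$ queries to the oracle with parameter $t$. Then $0\le F\le1$ on $\mathbb R$, $F(0)\ge1/(4D)$, and $F\le\delta$ on $[1-\omega,1]$.

This probability is a polynomial of degree at most $2T$ in the entries of the oracle and their conjugates. So $F$ is a finite sum of imaginary exponentials with frequencies of modulus at most $\sigma=6T\rho$. Bernstein's inequality states that such a function satisfies $\sup|F'|\le\sigma\sup|F|$ (Boas, 1954). Iterating gives $|F^{(m)}|\le\sigma^m$.

Interpolate $F$ at the $m$ nodes $1-k\omega/m$, $0\le k<m$. The interpolation error at $0$ is at most $\sigma^m/m!\le(e\sigma/m)^m$. The absolute values of the Lagrange basis polynomials at $0$ sum to at most
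$$\sum_{k=0}^{m-1}\frac{(m/\omega)^{m-1}}{k!\,(m-1-k)!}=\frac{(2m/\omega)^{m-1}}{(m-1)!}\le(2e/\omega)^{m-1}.$$
Let $J=\log(820H^{3/2}/\rho)$, so that $J\ge\log(2e/\omega)\ge1$. We have shown that
$$\frac1{4D}\le(e\sigma/m)^m+\delta e^{J(m-1)}.$$
Take $m=1+\lfloor J^{-1}\log(1/(8D\delta))\rfloor$. The last term is then at most $1/(8D)$, so
$$e\sigma\ge m(8D)^{-1/m}\ge m-\log(8D)\ge J^{-1}\log(1/\delta)-2\log(8D).$$
Finally, $e\sigma\le12e\rho\,\mathbb E[\tau]\le33\rho\,\mathbb E[\tau]$. ∎

## Appendix C. Construction of the probe: proof of Lemma 3

We abbreviate plurisubharmonic to *psh*. We use the following form of the theorem of Ohsawa and Takegoshi (1987). It follows by applying their hyperplane extension theorem, with the constant of Błocki (2013), to one coordinate at a time.

**Fact 1.** *Let $\mathcal D\subset\mathbb C^B$ be a pseudoconvex open set contained in the polydisc of radius $R$ centered at $\zeta^\circ\in\mathcal D$. Let $\varphi$ be bounded and psh on $\mathcal D$. Then there is a holomorphic function $G$ on $\mathcal D$ with $G(\zeta^\circ)=1$ and*
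$$\int_{\mathcal D}|G|^2e^{-\varphi}\le(\pi R^2)^Be^{-\varphi(\zeta^\circ)}.$$

Set
$$N=M+8,\quad c_1=\frac{c_0^2}{12},\quad\kappa=\frac{1+\log N}{c_1},\quad K=16\kappa^2,\quad\ell_0=1+\operatorname{arsinh}B,\quad b=\frac1{16K\ell_0^2}.$$
Then $b<c_0$ and $1/b=O(\ell^4)$. Write $z=x+\mathrm iy$, and let $\Omega=\{z\in\mathbb C^B:\|y\|_*<b\}$.

### C.1 Two auxiliary functions

Let $Z_j=(w_j^2+|z_j|^2)^{1/2}$ and
$$\Psi(z)=\sum_j(Z_j-w_j)=\sum_j\frac{|z_j|^2}{Z_j+w_j}.$$
If $\|f\|\le1$, then $\sum_jf_j^2(Z_j+w_j)\le2+\Psi(z)$. Cauchy–Schwarz gives $\|z\|_*^2\le\Psi(z)(2+\Psi(z))$. In particular,
$$\|z\|_*\ge c_0/2\quad\Longrightarrow\quad\Psi(z)\ge c_1. \tag{6}$$

Now let $z\in\Omega$, and put $Y_j=(w_j^2+y_j^2)^{1/2}\le Z_j$. The vector $f_j=y_j/(Y_j+w_j)$ satisfies $\langle f,y\rangle=\Psi(y)$ and $\|f\|\le\max(1,\sqrt{\Psi(y)})$. Hence $\Psi(y)\le b\max(1,\sqrt{\Psi(y)})$. Since $b<1$, this forces $\Psi(y)\le b$.

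Write $y_j=w_j\sinh t_j$, so that $Y_j=w_j\cosh t_j$. Define the hyperbolic entropy (cf. Ghai et al., 2020)
$$\Lambda(y)=\sum_jw_j(t_j\sinh t_j-\cosh t_j+1)\ge0 .$$
It satisfies $\partial\Lambda/\partial y_j=t_j$ and $\partial^2\Lambda/\partial y_j^2=1/Y_j$.

By (1) and $w_j\ge1/B$, we have $|y_j|/w_j\le m_j/w_j\le B$. Using $t\coth t\le1+t$ for $t>0$, we get $|t_j|\le\ell_0\tanh|t_j|$. Also, $\sinh^2t/\cosh t\le2(\cosh t-1)$. It follows that both $\Lambda(y)$ and $\sum_jY_jt_j^2$ are at most $2\ell_0^2\Psi(y)$. Thus, on $\Omega$,
$$\Lambda(y)\le\frac1{8K},\qquad\sum_jY_jt_j^2\le\frac1{8K}. \tag{7}$$

### C.2 A plurisubharmonic weight

Let $v(z)=K\Lambda(y)-\kappa\Psi(z)$. We check that $v$ has self-bounded gradient, in the sense of McNeal (2002), on $\Omega\cap\{\Psi<1\}$.

The complex Hessian of $v$ is diagonal, with entries
$$\frac{\partial^2v}{\partial z_j\partial\bar z_j}=\frac K{4Y_j}-\kappa\Big(\frac1{2Z_j}-\frac{|z_j|^2}{4Z_j^3}\Big)\ge\frac K{8Y_j}.$$
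Its gradient is $\partial v/\partial z_j=Kt_j/(2\mathrm i)-\kappa\bar z_j/(2Z_j)$. By (7) and $\sum_jY_j|z_j|^2/Z_j^2\le2\Psi(z)$,
$$\sum_jY_j\Big|\frac{\partial v}{\partial z_j}\Big|^2\le\frac{K^2}2\sum_jY_jt_j^2+\kappa^2\Psi(z)\le\frac K{16}+\frac K{16}=\frac K8 .$$
For every $\beta\in\mathbb C^B$, Cauchy–Schwarz now gives
$$\Big|\sum_j\frac{\partial v}{\partial z_j}\beta_j\Big|^2\le\frac K8\sum_j\frac{|\beta_j|^2}{Y_j}\le\sum_j\frac{\partial^2v}{\partial z_j\partial\bar z_j}|\beta_j|^2 .$$
This says exactly that $-e^{-v}$ is psh on $\Omega\cap\{\Psi<1\}$.

Define $u=\max(-e^{-v},-N)$ on $\Omega$. Where $\Psi\ge c_1$, inequality (7) gives $-v\ge\kappa c_1-1/8\ge\log N$, so $u=-N$. The open sets $\{\Psi<1\}$ and $\{\Psi>c_1\}$ cover $\Omega$, and $u$ is psh on each. Hence $u$ is psh on $\Omega$. Together with (6), we have
$$-N\le u\le0,\qquad u(0)=-1,\qquad u(z)=-N\ \text{ whenever }\|z\|_*\ge c_0/2. \tag{8}$$

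By (1), $u=-N$ whenever $x$ is near the boundary of the box $\mathbb T$. We may therefore restrict $u$ to $x\in\mathbb T$ and extend it periodically, and it remains psh. Under the change of variables $\zeta_j=\exp(\mathrm iz_j/m_j)$, it becomes a psh function on
$$\mathcal D=\big\{\zeta\in(\mathbb C\setminus\{0\})^B:\ \|(m_j\log|\zeta_j|)_j\|_*<b\big\}.$$
This set is pseudoconvex, being a sublevel set of a psh function on $(\mathbb C\setminus\{0\})^B$. Its points satisfy $1/2<|\zeta_j|<2$, so it lies in the polydisc of radius $3$ around $(1,\dots,1)$.

### C.3 From the weight to the amplitudes

Apply Fact 1 with $\varphi=\theta u$. We obtain a holomorphic $G$ with $\int_{\mathcal D}|G|^2e^{-\theta u}\le(9\pi)^Be^\theta$. We regard $G$ as a periodic function of $z$, so that $G(0)=1$.

**Pointwise bounds.** Suppose $\|y\|_*\le b/2$. Consider the polydisc of radius $\varrho=b/(16B)$ around $\zeta(z)$. Each of its points equals $\zeta(z')$ for some $z'$ with $|z'_j-z_j|\le4\varrho m_j$ for all $j$. By (1), $\|z'-z\|_*\le b/4$, so the polydisc lies in $\mathcal D$. Let $\bar u$ be the supremum of $u$ over it. The mean value inequality and $\theta\ge\theta_0$ give
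$$|G(z)|^2\le(3/\varrho)^{2B}e^{\theta}e^{\theta\bar u}\le e^{2\theta+\theta\bar u}.$$
We always have $\bar u\le0$. If $z=x\in\mathbb T$ and $\|x\|_*\ge c_0$, then every such $z'$ is at $\|\cdot\|_*$-distance at least $c_0/2$ from every period vector, so $\bar u=-N$ by (8). Therefore
$$|G(z)|\le e^\theta\ \text{ if }\|y\|_*\le b/2,\qquad|G(x)|^2\le e^{(2-N)\theta}\ \text{ if }x\in\mathbb T,\ \|x\|_*\ge c_0. \tag{9}$$

**Fourier coefficients.** The Laurent series of $G$ on $\mathcal D$ reads $G(z)=\sum_{f\in\mathcal L}c_fe^{\mathrm i\langle f,z\rangle}$. By (9), $|c_f|e^{-\langle f,y\rangle}\le e^\theta$ whenever $\|y\|_*\le b/2$. Optimizing over $y$ gives $|c_f|\le e^{\theta-b\|f\|/2}$.

Since $\|f\|\ge B^{-1}\sum_jm_j|f_j|$, we also have
$$\sum_{f\in\mathcal L}e^{-b\|f\|/4}\le(1+8B/b)^B\le e^\theta .$$
Consequently,
$$1=G(0)\le\sum_f|c_f|\le\|c\|_2^{1/2}\sum_f|c_f|^{1/2}\le\|c\|_2^{1/2}e^{3\theta/2},$$
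so $\|c\|_2^2\ge e^{-6\theta}$.

Take $\alpha=c/\|c\|_2$. The left side of (2) is at most $e^{8\theta}\sum_fe^{-b\|f\|/2}\le e^{9\theta}$. By (9), the left side of (3) is at most $e^{(8-N)\theta}=e^{-M\theta}$. ∎

## Appendix D. Analysis of the estimator

### D.1 Proof of Lemma 2

If $\|f\|\le1$, then $\|f\sqrt q\|_2\le\eta$ and $\|f\sqrt p\|_2\le\eta+h(p,q)\le3\eta$. Hence
$$|\langle f,p-q\rangle|\le h(p,q)\,\|f(\sqrt p+\sqrt q)\|_2\le8\eta^2,$$
which proves the first claim.

For the second, take $f=(\sqrt p-\sqrt{p'})/(\sqrt p+\sqrt{p'})$, with $0/0=0$. Then $\|f\|_\infty\le1$ and $\|f\sqrt p\|_2\le h(p,p')\le4\eta$. So $\|f\sqrt q\|_2\le6\eta$, and $\|f\|\le\sqrt{37}<7$. Finally,
$$h(p,p')^2=\langle f,p-p'\rangle\le56\eta^2\|d(p)-d(p')\|_* .\qquad∎$$

### D.2 Proof of Lemma 4

**Fact 2** (Zlokapa and Somma, 2024). *Let $t\in\mathbb R$, $\nu\in(0,1]$ and $\xi\in(0,1/2)$, and let $\Pi$ be a known projector. There is a circuit making $O(|t|\nu+\log(1/\xi)/\nu)$ controlled calls to a unitary $U$ and its inverse, with the following property. Whenever $\mu=\|\Pi U|0\rangle\|_2^2\le\nu^2$, it maps $|0\rangle$ to within distance $\xi$ of $e^{-\mathrm it\mu}|0\rangle$.*

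This is their low-energy simulation theorem applied to the scalar $2\mu-1\in[-1,-1+2\nu^2]$, which is block-encoded by $U^\dagger(2\Pi-I)U$. When $\nu^2>1/2$, it is ordinary Hamiltonian simulation (Low and Chuang, 2019).

We split each $f_i\neq0$ into dyadic levels, as in Montanaro (2015). For $0\le k<l$, let
$$E_{ik}=\{j:\ 2^{-k-1}\|f_i\|<|f_i(j)|\le2^{-k}\|f_i\|\},$$
and let $E_{il}=\{j:|f_i(j)|\le2^{-l}\|f_i\|\}$. Put $\nu_k=\min(1,2^{k+2}\eta)$.

Since $\sum_jq_i(j)f_i(j)^2\le\eta^2\|f_i\|^2$, we have $\sqrt{q_i(E_{ik})}\le2^{k+1}\eta$ for $k<l$. The assumption $h(p_i,q_i)\le2\eta$ then gives $p_i(E_{ik})\le\nu_k^2$. This also holds for $k=l$, because $\nu_l=1$.

Let $f_i^\pm$ be the positive and negative parts of $f_i$. For each level and sign, define a one-query unitary $U_k^\pm$, controlled on $\mathbf f$, that performs the following steps coherently.

1. Select the index $i$ with probability $\|f_i\|/W$. With the remaining probability, do nothing.
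2. Query the oracle at $i$, producing an outcome $j$.
3. If $j\in E_{ik}$, raise a flag with probability $2^kf_i^\pm(j)/\|f_i\|\in[0,1]$.

The probability that the flag is raised is
$$\mu_k^\pm=\frac{2^k}W\sum_i\sum_{j\in E_{ik}}p_i(j)f_i^\pm(j)\le\max_ip_i(E_{ik})\le\nu_k^2 .$$
With $t_k=W2^{-k}/(8\eta^2)$, we have
$$\sum_{k=0}^lt_k(\mu_k^+-\mu_k^-)=\sum_i\frac{\langle f_i,p_i\rangle}{8\eta^2}.$$

Apply Fact 2 to each $U_k^\pm$ with parameters $\pm t_k$, $\nu_k$ and $\xi$. These parameters do not depend on $\mathbf f$, so one sequence of queries serves all branches of the superposition. As $t_k\nu_k\le W/(2\eta)$ and $\nu_k\ge\eta$, each application costs $O((W+\log(1/\xi))/\eta)$ queries. There are $2(l+1)$ applications, and their errors add. The remaining phase $\exp\big(\mathrm i\sum_i\langle f_i,q_i\rangle/(8\eta^2)\big)$ is known and needs no query. ∎

### D.3 Proof of Theorem 2

Consider a call to Refine with $\eta=2^{-l}$, and suppose that $h(p_i,q_i)\le2\eta$ for all $i$.

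**Ideal execution.** Suppose first that the probe is not truncated and the phase is exact. Then $x_i=d_i(p_i)+e_i$ on the torus, where $e_i\in\mathbb T$ has the density appearing in (3). With probability at least $1-Me^{-M\theta}$, all the errors satisfy $\|e_i\|_*\le c_0$.

On this event, Lemma 2 gives $\|d_i(p_i)+e_i\|_*\le1+c_0<\pi$. By (1) there is no wrap-around, so $\|x_i-d_i(p_i)\|_*\le c_0$. Thus $p_i$ is a candidate in step 4. By Lemma 2 again, every candidate $q_i'$ satisfies
$$h(p_i,q'_i)^2\le56\eta^2\cdot2c_0\le\eta^2 .$$

**Actual execution.** By (2) and Markov's inequality, the squared amplitudes of the product probe put mass at most $e^{9M\theta-bW/2}=e^{-M\theta}$ on $\{\sum_i\|f_i\|>W\}$. Truncating and normalizing therefore moves the state by at most $\sqrt2e^{-M\theta/2}$.

The circuit of Lemma 4 is block diagonal in $\mathbf f$, so it adds an error of at most $2(l+1)e^{-M\theta}$ on the superposition. The probability of any event changes by at most the distance between the states. Hence Refine fails with probability at most $(M+2l+4)e^{-M\theta/2}$.

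**All the calls.** The assumption of the first call holds because $h\le\sqrt2$. Each successful call establishes the assumption of the next. By (4), the total failure probability is at most $\delta$.

Whether or not its assumption holds, call $l$ makes $O\big((l+1)2^lM\theta/b\big)$ queries. We have $M\theta=O(MB\ell+\log(n/\delta))$ and $1/b=O(\ell^4)$. Summing over $l\le n$ proves the theorem. ∎

## Appendix E. Query complexity of SAS: proof of Theorem 3

Let $n_0$ be the smallest $n\ge1$ with $2^{1-n}<\rho$. Then $2^{n_0}\le4/\rho$.

Suppose $n\ge n_0$ and $h(\phi,\widehat\phi_n)\le2^{-n}$. Every MDP in the confidence region of round $n$ is then at distance less than $\rho$ from $\phi$. The maximizing policy in Definition 1 is $\varepsilon$-optimal in all of them, so SAS stops. Consequently, a round $n>n_0$ is executed with probability at most $8^{1-n}$.

By Theorem 2 with $M=SA$ and $B=2S$, round $n$ makes at most
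$$C_n=O\Big(\ell^4n2^n\big(S^2A\ell+\log(1/\delta)+n\big)\Big)$$
queries. Therefore
$$\mathbb E[\tau]\le\sum_{n\le n_0}C_n+\sum_{n>n_0}8^{1-n}C_n=O\Big(\ell^4n_02^{n_0}\big(S^2A\ell+\log(1/\delta)+n_0\big)\Big).$$
Substituting $2^{n_0}\le4/\rho$ completes the proof. ∎
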